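# A short proof, and a correction, of the equivalence criteria for distributional and transport-theoretic measures in soft clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Campagner, Ciucci and Denœux stated necessary and sufficient conditions for two interval-valued measures on evidential clusterings, one distributional and one transport-theoretic, to have the same lower or upper endpoint. In this article, we treat both endpoints by one short argument, for normalized evidential clusterings of a finite set and any base metric on partitions with values in $[0,1]$. An exchange of mass among four entries gives an exact criterion for equality, and the triangle inequality bounds the difference between the endpoints. For the lower endpoint we recover the original result, provided that ties among optimal couplings are resolved in favor of the product coupling, and we improve its error bound. For the upper endpoint the original criterion, that one of the two clusterings be hard, is sufficient but not necessary, and we replace it with the exact one. We also show that it is correct, up to relabeling, when every focal rough clustering of one argument is focal for the other.

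*Key words:* Soft clustering, Evaluation, Comparison, Belief functions, Optimal transport

## 1. Introduction

A *hard clustering* places each object of a data set in one cluster. A *soft clustering* also records how uncertain this placement is. Evidential clustering [6] does so with one mass function per object, and includes rough and fuzzy clustering as special cases.

To compare two evidential clusterings, one may regard each as a random set of hard clusterings and start from a distance between hard clusterings. Campagner, Ciucci and Denœux developed two constructions of this kind, each giving a lower and an upper value. The *distributional measures* [2, 4] draw the two random sets independently, whereas the *transport-theoretic measures* [3] couple them optimally. The main comparison result of [4], Theorems 3.7 and 3.8 there, describes when the two constructions agree. Its proof uses inner product decompositions and the Cauchy–Schwarz inequality.

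In this article, we give a simpler proof, which also shows that the statement needs correcting. Under the standing assumptions of Section 2, we make three contributions. First, we prove one theorem that characterizes equality and bounds the discrepancy at both endpoints, without using any result of [2, 3, 4]. Second, we deduce Theorem 3.7 of [4], with a smaller error bound and with a convention on ties that cannot be omitted. Third, we show that **the "only if" part of Theorem 3.8 of [4] is false as stated**, so that it cannot be proved in that form. Our theorem gives the correct condition for every pair of evidential clusterings, and it yields the "if" part together with two valid forms of the converse.

Section 2 fixes the notation and reviews earlier work. Section 3 contains the theorem and its consequences, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Background and Related Work

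We recall soft clusterings in Section 2.1, the two families of measures in Section 2.2, and the results to be discussed in Section 2.3.

### 2.1. Background on Clustering

Let $X$ be a finite set of objects and $\Omega$ a finite set of labels. A hard clustering is a map $C:X\to\Omega$, which we write as a tuple. We write $C\sim C'$ when $C$ and $C'$ induce the same partition of $X$. A *rough clustering* $R$ gives each object a nonempty set $R(x)\subseteq\Omega$. We identify it with the nonempty set of hard clusterings $\{C: C(x)\in R(x)\text{ for all }x\}$.

A (normalized) *evidential clustering* is a family $M=\{m_x\}_{x\in X}$ of probability distributions on the nonempty subsets of $\Omega$. It induces the distribution
$$m_M(R)=\prod_{x\in X}m_x(R(x))$$
on rough clusterings. The support $\mathcal F(M)$ of $m_M$ is the set of *focal* rough clusterings, and the members of these are the hard clusterings *compatible* with $M$. We call $M$:

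- *rough* if it has one focal rough clustering;
- *fuzzy* if all its focal rough clusterings are singletons;
- *hard* if it has one compatible clustering;
- *hard up to relabeling* if all its compatible clusterings induce the same partition.

**Remark.** The last two notions coincide if compatible clusterings are required to be surjective. Indeed, if $M$ is not hard, there are compatible $C,C'$ that differ at exactly one object $x$. If $C\sim C'$, then no other object has the label $C(x)$, so $C'$ is not surjective.

### 2.2. Clustering Comparison Measures

Throughout, $d$ is a pseudo-metric on hard clusterings, with values in $[0,1]$, such that $d(C,C')=0$ iff $C\sim C'$. An example is $1-\mathsf{Rand}$ [9], the fraction of pairs in $X^2$ that are joined by exactly one of the two clusterings.

For rough clusterings $A,B$, write $d(A,b)=\min_{a\in A}d(a,b)$, define $d(a,B)$ likewise, and set
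$$\ell(A,B)=\min_{a\in A,\,b\in B}d(a,b),\qquad u(A,B)=\max_{a\in A,\,b\in B}d(a,b),$$
$$h(A,B)=\max\Big\{\max_{a\in A}d(a,B),\ \max_{b\in B}d(A,b)\Big\}.$$
Thus $h$ is the Hausdorff distance. All three functions are symmetric, $\ell\le h\le u$, and $h(A,A)=0$. In [4], $\ell$ is denoted by $d_R^l$ or $d_0^R$, $h$ by $d_1^R$, and $u$ by $d_R^u$.

Let $M_1,M_2$ be evidential clusterings, and put $\mathcal F_i=\mathcal F(M_i)$. A *coupling* is a probability distribution $\sigma$ on $\mathcal F_1\times\mathcal F_2$ with marginals $m_{M_1}$ and $m_{M_2}$. We write $\mathbb E_\sigma$ for expectation under $\sigma$. The product coupling $\pi=m_{M_1}\otimes m_{M_2}$ is positive on all of $\mathcal F_1\times\mathcal F_2$.

The distributional measure $d_M$ is the law, under $\pi$, of the set $\{d(a,b):a\in A,\ b\in B\}$. Its lower and upper expectations, and the transport-theoretic measures, are
$$\underline{\mathbb E}(d_M)=\mathbb E_\pi\ell,\qquad \overline{\mathbb E}(d_M)=\mathbb E_\pi u,\qquad d_0^M=\min_\sigma\mathbb E_\sigma\ell,\qquad d_1^M=\min_\sigma\mathbb E_\sigma h,$$
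where the minima are over all couplings. We study the two *gaps*
$$g_0(M_1,M_2)=\underline{\mathbb E}(d_M)-d_0^M,\qquad g_1(M_1,M_2)=\overline{\mathbb E}(d_M)-d_1^M.$$

Finally, the *self-distance* of $M$ is $s(M)=\mathbb E\,u(A,A')$, where $A,A'$ are independent with law $m_M$. By definition, $s(M)\le 1$, and $s(M)=0$ iff $M$ is hard up to relabeling.

### 2.3. Earlier Results

Both gaps vanish when one argument is hard [3, Theorem 3.3]. In our notation, the results of [4] are the following two statements. In the first, $\sigma^*$ is "the" coupling that attains $d_0^M$, and $\|\cdot\|$ is the Euclidean norm.

**Statement L** ([4], Theorem 3.7). *We have $g_0=0$ iff either (i) $\ell=0$ on $\mathcal F_1\times\mathcal F_2$, or (ii) $\sigma^*=\pi$. In all cases,*
$$0\le g_0\le |\mathcal F_1|\,|\mathcal F_2|\,\big\|[\pi]\big\|,\qquad\text{where }[\pi]=\max\{\pi,1-\pi\}\text{ entrywise.}\tag{1}$$

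**Statement U** ([4], Theorem 3.8). *We have $g_1=0$ iff $M_1$ or $M_2$ is hard.*

The tools that we use are known. Dubuc, Kagabo and Marcotte [7] proved that all couplings are optimal exactly when, on the supports, the cost is the sum of a function of each variable. That the product coupling is optimal only if all couplings are can be found in Peyré [8]. Our exchange of mass is the standard two-point case of cyclical monotonicity [10]. Independent copies of an optimal coupling are used by Bottou et al. [1] to bound the energy distance by the Wasserstein distance, and our estimate adapts this idea to random sets. Self-distance under independent sampling appears as a measure of dispersion in Castro et al. [5]. Our contribution is to apply these ideas to Statements L and U, and we prove every fact that we need.

## 3. Relations between the Two Measures

### 3.1. A Common Criterion for Both Endpoints

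To treat the two gaps together, let $(e,c)=(\ell,\ell)$ if $\alpha=0$, and $(e,c)=(u,h)$ if $\alpha=1$. In either case,
$$e\ge c,\qquad g_\alpha=\mathbb E_\pi e-\min_\sigma\mathbb E_\sigma c.$$

**Theorem 3.1.** *Let $M_1,M_2$ be evidential clusterings and $\alpha\in\{0,1\}$. Then*
$$0\le g_\alpha\le\min\{s(M_1),s(M_2)\}.\tag{2}$$
*Moreover, $g_\alpha=0$ iff, for all $A,A'\in\mathcal F_1$ and $B,B'\in\mathcal F_2$,*
$$e(A,B)=c(A,B)\quad\text{and}\quad c(A,B)+c(A',B')=c(A,B')+c(A',B).\tag{3}$$

*Proof.* Let $(A,B)$ and $(A',B')$ be independent draws from a coupling $\sigma^*$ that minimizes $\mathbb E_\sigma c$. Then $(A',B)$ and $(A,B')$ both have law $\pi$, and $A,A'$ are independent with law $m_{M_1}$.

*The bounds.* Since $\pi$ is a coupling,
$$\mathbb E_\pi e\ \ge\ \mathbb E_\pi c\ \ge\ \mathbb E_{\sigma^*}c,\tag{4}$$
so $g_\alpha\ge0$. For $a'\in A'$ and $b\in B$, the triangle inequality gives $d(a',b)\le u(A',A)+d(A,b)$. Taking the minimum over $a',b$ if $\alpha=0$, and the maximum if $\alpha=1$, we get
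$$e(A',B)\le u(A',A)+c(A,B).$$
Taking expectations gives $g_\alpha\le s(M_1)$. By symmetry, $g_\alpha\le s(M_2)$.

*Sufficiency.* If (3) holds, the expectation of its second identity reads $2\,\mathbb E_{\sigma^*}c=2\,\mathbb E_\pi c$. By the first identity, $\mathbb E_\pi c=\mathbb E_\pi e$. Hence $g_\alpha=0$.

*Necessity.* If $g_\alpha=0$, both inequalities in (4) are equalities. The first gives $e=c$, because $\pi$ is positive. The second says that $\pi$ is optimal. Now fix any $A,A'\in\mathcal F_1$ and $B,B'\in\mathcal F_2$. Starting from $\pi$, remove a small mass $t>0$ from each of $(A,B)$ and $(A',B')$, and add it to each of $(A,B')$ and $(A',B)$. The result is again a coupling, so its cost is no smaller:
$$c(A,B)+c(A',B')\le c(A,B')+c(A',B).$$
Interchanging $B$ and $B'$ gives the reverse inequality. □

Condition (3) involves only the focal rough clusterings. Thus, whether the two measures agree does not depend on the values of the positive masses.

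### 3.2. The Lower Endpoint

An optimal coupling need not be unique, so the symbol $\sigma^*$ in Statement L requires a convention.

**Corollary 3.1.** *Choose the optimal coupling $\sigma^*$ to be $\pi$ whenever $\pi$ is optimal; this is automatic if the optimal coupling is unique. Then Statement L holds. Moreover, the bound (2) implies the bound (1), which does not depend on the choice of $\sigma^*$.*

*Proof.* By definition, $g_0=0$ iff $\pi$ is optimal, which under the convention is condition (ii). Condition (i) makes every coupling optimal, so it implies (ii).

The right-hand side of (1) is at least $1$. Indeed, if there is one focal pair, the corresponding entry of $[\pi]$ equals $1$. Otherwise $|\mathcal F_1||\mathcal F_2|\ge2$, and every entry of $[\pi]$ is at least $1/2$. Since $s\le1$, (2) implies (1). □

The equivalence in Statement L therefore follows from the definitions alone. Theorem 3.1 adds a test that does not mention $\sigma^*$: we have $g_0=0$ iff $\ell$ satisfies the second identity in (3).

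### 3.3. The Upper Endpoint

For $\alpha=1$, Theorem 3.1 is the corrected form of Statement U: the upper endpoints agree iff $u=h$ on focal pairs and $h$ satisfies the second identity in (3). The next result describes the role of hard clusterings.

**Corollary 3.2.** *Let $M_1,M_2$ be evidential clusterings.*

1. *If $M_1$ or $M_2$ is hard up to relabeling, and in particular if one is hard, then $g_0=g_1=0$.*
2. *We have $\max_{M}g_1(M_1,M)=s(M_1)$, and the maximum is attained at $M=M_1$. Hence $g_1(M_1,M)=0$ for every evidential clustering $M$ iff $M_1$ is hard up to relabeling.*
3. *If $\mathcal F_1\subseteq\mathcal F_2$, then $g_1(M_1,M_2)=0$ iff $M_1$ or $M_2$ is hard up to relabeling.*

*Proof.* The first claim follows from (2).

For the second, (2) gives $g_1(M_1,M)\le s(M_1)$. When $M=M_1$, the diagonal coupling gives $d_1^M=0$, while $\mathbb E_\pi u=s(M_1)$.

For the third, sufficiency is the first claim. Conversely, suppose that $g_1=0$, and let $A,A'\in\mathcal F_1$. The second identity in (3), with $B=A$ and $B'=A'$, gives $0=2h(A,A')$. The first then gives $u(A,A')=0$. Hence $s(M_1)=0$. □

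The hypothesis of the third claim holds, for instance, when $M_2$ gives positive mass to every nonempty set of labels at every object. It also holds when both clusterings are fuzzy and all memberships in $M_2$ are positive. In these cases Statement U is correct up to relabeling.

## 4. Illustrative Examples

In this section, we show that neither Statement U nor Statement L holds without qualification. All hard clusterings in the two examples are surjective.

**Example 4.1** (Statement U fails, for every base metric). Let $M_1$ be any fuzzy clustering and $M_2$ any rough clustering. Since $\mathcal F_2$ has one element, $\pi$ is the only coupling. Since every $A\in\mathcal F_1$ is a singleton, $u(A,B)=h(A,B)$. Hence $g_1=0$.

For a concrete case, take three objects and two labels, and let $C=(1,2,1)$ and $C'=(1,2,2)$. Let $M_1$ give mass $1/2$ to each of $\{C\}$ and $\{C'\}$, and let $M_2$ give mass $1$ to $\{C,C'\}$. Only the third object is uncertain, so both are evidential clusterings. Since $C\not\sim C'$, neither is hard, even up to relabeling. Nevertheless,
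$$\overline{\mathbb E}(d_M)=d_1^M=d(C,C').$$

**Example 4.2** (Statement L fails for an arbitrary optimal coupling). Take four objects, three labels, and $d=1-\mathsf{Rand}$. Let $M_1$ be the fuzzy clustering that is uniform on $(1,2,3,1)$ and $(1,2,3,2)$. Let $M_2$ be the fuzzy clustering that is uniform on $(1,2,1,3)$ and $(1,2,2,3)$.

Each of these four hard clusterings joins exactly one pair of distinct objects, and the four pairs are different. Any two of them therefore disagree on $4$ of the $16$ ordered pairs, so $\ell=h=u=1/4$ on $\mathcal F_1\times\mathcal F_2$. Thus every coupling is optimal and $g_0=g_1=0$.

Let $\sigma^*$ match the first clustering of $M_1$ with the first of $M_2$, and the second with the second. Then both conditions of Statement L fail, although $g_0=0$. This example also refutes Statement U for two fuzzy clusterings.

The examples locate the difficulty in the proofs of [4]. There, each gap is bounded above by the Cauchy–Schwarz inequality, and a zero gap is taken to force a zero bound. In Example 4.2, however, $\pi-\sigma^*$ and the cost are nonzero orthogonal vectors. The proof of Statement U also asserts that $\sigma^*=\pi$ and $u=h$ together force one clustering to be hard, which Example 4.1 contradicts.

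## 5. Conclusion

In this article, we derived the relation between distributional and transport-theoretic measures from the triangle inequality and one exchange of mass. The argument proves the lower-endpoint result of [4], under a convention on ties and with a better bound. It also replaces the incorrect upper-endpoint criterion with an exact one, and identifies the self-distance of a clustering as its largest possible upper gap.

We leave two questions open: 1) determining the largest possible lower gap $g_0(M_1,M)$ for a fixed $M_1$; 2) determining the complexity of checking condition (3) from the mass functions $m_x$, without listing the focal rough clusterings.
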